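# On the Generalized Lowest Rank of a Random Linear Semi-definite Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small the sum of the ranks of the diagonal blocks can be for a positive semi-definite matrix of order $n$ that satisfies $m$ Gaussian linear equations with a fixed nonzero right-hand side. Suppose that the blocks have order $o(\sqrt m/\log m)$, that $\liminf n/\sqrt m>2$, and that $(\log n)/\sqrt m$ has a limit. We show that the optimal value divided by $\sqrt m$ converges in probability to an explicit function of this limit, which decreases from $2$ to $\sqrt2$. For blocks of order one, we show that the least $s$ with $s(s+1)/2\ge m$ is exactly the optimal value, with probability tending to one, if $n\ge3^{(1/4+\varepsilon)s}$. The constant $1/4$ is best possible.

**Keywords.** Generalized lowest rank; Random semi-definite feasibility problem; Principal submatrices; Sharp threshold.

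## 1 Introduction

Sim [15] introduced the problem of minimizing the sum of the ranks of the diagonal blocks of a solution to a linear semi-definite feasibility problem (LSDFP), and studied concave approximations to it. For blocks of order one, the problem asks for a solution with the fewest nonzero diagonal entries. It is then the matrix analogue of finding a sparsest nonnegative solution to a linear system. For $m$ generic equations, the vector problem has optimal value $m$ whenever it is feasible. In this note, we ask what the optimal value of Sim's problem is for typical data.

The bound of order $\sqrt m$ on the ordinary rank [13] does not carry over. For example, if $e\in\Re^n$ is the vector of ones, the single equation $\mathrm{Tr}((I-ee^T/(n-1))X)=-1$ forces all $n$ diagonal entries of a positive semi-definite $X$ to be nonzero. For Gaussian data, the closest work is [1, 2], which shows that a *prescribed* set of $s$ indices begins to support a solution at $s\approx2\sqrt m$. See [12] for the same transition with rank-one data, and [8] for the rank of optimal solutions under a random objective. Counting dimensions gives only $s\ge(\sqrt2-o(1))\sqrt m$. To close this gap, one has to understand the best of many dependent principal submatrices. This has been studied for the extreme eigenvalues of a single matrix [5, 7], but to our knowledge not for feasibility.

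In Section 2, we close the gap for all partitions into blocks of order $o(\sqrt m/\log m)$. Every constant between $\sqrt2$ and $2$ occurs, according to the value of $(\log n)/\sqrt m$. The main step is Proposition 2.4, which controls the dependence between overlapping submatrices through orthogonal invariance, without computing it. In Section 3, we take blocks of order one and find the threshold on $n$ above which the dimension count is attained exactly. Section 4 contains concluding remarks.

### 1.1 Notations and Definitions

We write $S^n$ for the real symmetric matrices of order $n$, and $S^n_+$ for the positive semi-definite ones. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm on $\Re^m$. Throughout, $d=s(s+1)/2$. "With high probability" means with probability tending to one.

A *Gaussian matrix* $G\in S^s$ has density proportional to $\exp(-\|G\|_F^2/2)$. Let $\Omega$ be the space of linear maps $\mathcal B:S^s\to\Re^m$, written $\mathcal B(X)=(\mathrm{Tr}(B_iX))_{i\le m}$. Let $\gamma$ be the law of $\mathcal B$ when the $B_i$ are independent Gaussian matrices. Define

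$$\|\mathcal B\|=\max_{\|X\|_F\le1}|\mathcal B(X)|,\qquad \|\mathcal B\|_\diamond=s^{-1/2}\max_{\|X\|_2\le1}|\mathcal B(X)|.$$

Then $\|\mathcal B\|_\diamond\le\|\mathcal B\|\le(\sum_i\|B_i\|_F^2)^{1/2}$. For orthogonal $U$, put $\mathcal B^U(X)=\mathcal B(UXU^T)$. A set, function or measure on $\Omega$ is *invariant* if every map $\mathcal B\mapsto\mathcal B^U$ preserves it.

We use the following known facts.

(a) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Also, $\gamma(\|\mathcal B\|>\sqrt m+\sqrt d+t)\le e^{-t^2/2}$. In particular, $\gamma(\|\mathcal B\|>4s)\le e^{-2s^2}$ if $m\le d$.

(b) A function on $SO(s)$ that is $L$-Lipschitz for $\|\cdot\|_F$ exceeds its mean by $t$ with Haar probability at most $2\exp(-c_0st^2/L^2)$, where $c_0>0$ is absolute [3, Section 4.4].

(c) (Finner [9].) Let $g_1,\dots,g_s\ge0$ be functions of independent random variables, each of which enters at most $j$ of the functions. Then $\mathbb E\prod_kg_k^{1/j}\le\prod_k(\mathbb Eg_k)^{1/j}$.

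(d) Let $K\subset S^s$ be a closed convex cone that is not a subspace. Its intrinsic volumes form the law of a random variable $V_K\in\{0,\dots,d\}$. For $a\ge1$, the Steiner formula [11] gives

$$M_K(a):=\mathbb E\exp\left(-\tfrac{a-1}2\,\mathrm{dist}^2(G,K)\right)=\mathbb E\,a^{-(d-V_K)/2}.$$

For $1\le m<d$, put $p(K)=\gamma(\ker\mathcal B\cap K\ne\{0\})$. The kinematic formula and the interlacing inequalities [2, Section 5] give

$$\mathbb P(V_K>m)\le p(K)\le\mathbb P(V_K\ge m).$$

For fixed $b\ne0$, we have $\gamma(b\in\mathcal B(K))=\mathbb P(V_K\ge m)$, by [1, Theorem 1.3] and rotation invariance in $\Re^m$. If $K=S^s_+$, then $V_K$ and $d-V_K$ have the same law.

(e) For continuous $Q(x)\ge x^2/2$ and a probability measure $\mu$ on $\Re$, let

$$\mathcal E_Q(\mu)=\int Q\,d\mu-\tfrac12\iint\log|x-y|\,d\mu(x)\,d\mu(y).$$

Then, by [3, Section 2.6.1],

$$s^{-2}\log\int_{\Re^s}\prod_{i<j}|x_i-x_j|\,e^{-s\sum_iQ(x_i)}\,dx\ \to\ -\min_\mu\mathcal E_Q(\mu).$$

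For $Q(x)=x^2/2$, the integrand is proportional to the joint density of the eigenvalues of $G/\sqrt s$.

## 2 Main Results

Partition $X\in S^n$ so that its diagonal blocks $X_{kk}$ have orders $n_1,\dots,n_N$, and put $\bar n=\max_kn_k$. The problem of [15] is

$$\begin{array}{ll}\min&\sum_{k=1}^N\mathrm{rank}(X_{kk})\\ \text{subject to}&\mathcal A(X)=b,\quad X\in S^n_+,\end{array}\tag{1}$$

where $\mathcal A(X)=(\mathrm{Tr}(A_iX))_{i\le m}$. From now on, $A_1,\dots,A_m\in S^n$ are independent Gaussian matrices, while $b\neq0$ and the partition are deterministic. Let $\rho$ be the optimal value of (1), with $\rho=\infty$ if (1) is infeasible.

The answer involves the functions $h(\psi)=\sin\psi-\psi\cos\psi$ and

$$\Phi(\theta)=\frac14\sup_{0<\psi\le\pi/2}\log\frac{\sin^3\psi}{h(\psi)^\theta\,h(\pi-\psi)^{1-\theta}},\qquad \tfrac12\le\theta\le1.\tag{2}$$

We first explain where they come from. For $a\ge1$, let $Q_a(x)$ equal $x^2/2$ for $x\ge0$ and $ax^2/2$ for $x<0$. Let $\mu_a$ minimize $\mathcal E_{Q_a}$, with minimum $F(a)$, and put $\Lambda(a)=F(1)-F(a)$. By (e),

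$$s^{-2}\log M_{S^s_+}(a)\to\Lambda(a).\tag{3}$$

**Proposition 2.1** *Let $\psi\in(0,\pi/2]$ be the unique solution to $a=h(\pi-\psi)/h(\psi)$, and let $R=(2h(\psi)/\sin^3\psi)^{1/2}$. Then $\mu_a$ has support $[-R(1-\cos\psi),R(1+\cos\psi)]$, and*

$$\Lambda(a)=\tfrac14\log\left(h(\psi)/\sin^3\psi\right).$$

**Proof:** Since $Q_a$ is convex and differentiable, the support is an interval, and the arcsine law $\omega$ of this interval satisfies

$$\int Q_a'\,d\omega=0,\qquad\int xQ_a'\,d\omega=1$$

[14, Theorems IV.1.10 and IV.1.11]. The first equation puts $0$ in the interior of the interval. Hence $\omega$ is the law of $R(\cos\psi-\cos t)$, with $t$ uniform on $[0,\pi]$, for some $R>0$ and $\psi\in(0,\pi)$.

The first equation now reads $ah(\psi)=h(\pi-\psi)$. As $h$ increases on $[0,\pi]$, this determines $\psi\le\pi/2$. It also gives $a-1=\pi\cos\psi/h(\psi)$. The second equation becomes

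$$1=\frac{R^2}{2\pi}\left[\pi+(a-1)(\psi-\sin\psi\cos\psi)\right]=\frac{R^2\sin^3\psi}{2h(\psi)}.$$

The function $Q_a(x)-\int\log|x-y|\,d\mu_a(y)$ equals a constant $\ell$ quasi-everywhere on the support. The logarithmic integral of $\omega$ equals $\log(R/2)$ there. Integrating against $\omega$ and using $2Q_a=xQ_a'$, we get $\ell=\frac12-\log(R/2)$. Minimality of $\mu_a$ under dilations gives $\int Q_a\,d\mu_a=\frac14$. Therefore

$$F(a)=\tfrac12\left(\ell+\tfrac14\right)=\tfrac38-\tfrac12\log(R/2).$$

Since $R^2=2$ when $a=1$, the result follows. **QED**

Thus (2) can be written as

$$\Phi(\theta)=\sup_{a\ge1}\left[-\Lambda(a)-\tfrac{1-\theta}4\log a\right].\tag{4}$$

By (3) and (d), $\Lambda$ is convex and nonincreasing as a function of $\log a$. By Proposition 2.1, this function is smooth, has slope $-1/8$ at $a=1$, and tends to $-\frac14\log3$. Hence the supremum in (4) is positive and attained at some $a>1$ when $\frac12<\theta<1$. Moreover, $\Phi$ is convex and continuous, and

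$$\Phi(\tfrac12)=0,\qquad\Phi(1)=\kappa:=\tfrac14\log3.$$

The constant $\kappa$ is the exponent found by Dean and Majumdar [6] for the probability that $G\succeq0$.

We need probabilities that are stable under small changes of the cone. For $0<\delta<1$, define closed convex cones $K_\delta\subset S^s_+\subset K^\delta$ by

$$K_\delta=\{X\succeq0\mid\lambda_{\min}(X)\ge\delta\lambda_{\max}(X)\},\qquad K^\delta=\{X\mid X+\delta s^{-1}\mathrm{Tr}(X)I\succeq0\}.$$

**Proposition 2.2** *Let $s\to\infty$ and $\delta\to0$ along any sequence.*

*(i) If $m/d\to\theta\in(\frac12,1)$, then $s^{-2}\log p(K)\to-\Phi(\theta)$ for $K=K_\delta$, $S^s_+$ and $K^\delta$.*

*(ii) If $m=d-1$, then $\liminf s^{-2}\log p(K_\delta)\ge-\kappa$.*

**Proof:** We first extend (3) to $K_\delta$ and $K^\delta$. By inclusion, only one inequality is needed for each cone.

Fix $\eta\in(0,1)$, and let $w(x)$ be the squared distance from $x$ to $[\eta,1/\eta]$. If $\delta\le\eta^2$, then $\mathrm{dist}^2(G,K_\delta)\le s\sum_iw(x_i)$, where the $x_i$ are the eigenvalues of $G/\sqrt s$. Applying (e) to $Q=(x^2+(a-1)w)/2$ gives

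$$\liminf s^{-2}\log M_{K_\delta}(a)\ge F(1)-\mathcal E_Q(\mu_a).$$

The right-hand side tends to $\Lambda(a)$ as $\eta\to0$.

Next, each $X\in K^\delta$ is within $\delta\|X\|_F$ of $S^s_+$. Taking for $X$ the projection of $G$ onto $K^\delta$, we get

$$\mathrm{dist}^2(G,S^s_+)\le\mathrm{dist}^2(G,K^\delta)+3\delta\|G\|_F^2.$$

Since $\mathbb P(\|G\|_F>3s)\le e^{-2s^2}$, we have $M_{K^\delta}(a)\le e^{o(s^2)}M_{S^s_+}(a)+e^{-2s^2}$. As $\Lambda\ge-\kappa$, (3) holds for all three cones.

For (i), Markov's inequality gives $\mathbb P(V_K\ge m)\le a^{(d-m)/2}M_K(a)$. By (4),

$$\mathbb P(V_K\ge m)\le e^{-(\Phi(\theta)+o(1))s^2}.\tag{5}$$

For the converse, take $\theta'\in(\theta,1)$, and let $a>1$ attain the supremum in (4) for $\theta'$. Reweight the law of $V_K$ in proportion to $a^{V_K/2}$. The slope of $\Lambda$ with respect to $\log a$ at this point is $-(1-\theta')/4$. So Markov's inequality, applied with parameters slightly above and below $a$, shows that $V_K/d\to\theta'$ in probability under the new law. Undoing the reweighting gives $\mathbb P(V_K>m)\ge e^{-(\Phi(\theta')+o(1))s^2}$. Now let $\theta'\downarrow\theta$ and use (d).

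For (ii), $\ker\mathcal B$ is a uniformly random line, so $p(K_\delta)=2\mathbb P(G\in K_\delta)$. Fix $a$, and put $u=R(1-\cos\psi)$. Let $\mu$ be the convolution of $\mu_a$ with the uniform law on $[2u,3u]$. It has a bounded density and compact support in $(0,\infty)$. The logarithmic energy is convex and translation invariant, and $Q_1\le Q_a$. Hence $\mathcal E_{Q_1}(\mu)\le F(a)+O(u)$.

By Jensen's inequality with respect to $\mu^{\otimes s}$, the part of the integral in (e) over $(\mathrm{supp}\,\mu)^s$, with $Q=Q_1$, is at least $\exp(-s^2\mathcal E_{Q_1}(\mu)-O(s))$. For small $\delta$, matrices with such eigenvalues lie in $K_\delta$. The lower limit in (ii) is therefore at least $\Lambda(a)-O(u)$, which tends to $-\kappa$ as $a\to\infty$. **QED**

In either case of Proposition 2.2, with $\theta=1$ in case (ii), for each $\varepsilon>0$ there is a *fixed* $\delta>0$ such that

$$p(K_\delta)\ge e^{-(\Phi(\theta)+\varepsilon)s^2}\quad\text{for all large }s.\tag{6}$$

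Otherwise, a diagonal subsequence would contradict the proposition.

The next proposition turns approximate solutions into exact ones. Its proof follows the volume argument for Kashin's theorem [16].

**Proposition 2.3** *Fix $\theta<1$. There is $c>0$ such that, for large $s$ and $m\le\theta d$, the following holds with $\gamma$-probability at least $1-e^{-s^2}$:*

$$\text{every }z\in\Re^m\text{ equals }\mathcal B(\Delta)\text{ for some }\Delta\text{ with }\|\Delta\|_2\le|z|/(cs^{3/2}).\tag{7}$$

**Proof:** By duality, it suffices that $\|\mathcal B^*y\|_*\ge cs^{3/2}$ for all unit vectors $y$. For fixed $y$, $\mathcal B^*y$ is a Gaussian matrix.

For large $s$, $\mathbb P(\|G\|_2\le2\sqrt s)\ge\frac12$. So the spectral unit ball has volume at least $\frac12(2\pi)^{d/2}(2\sqrt s)^{-d}$. By Santaló's inequality, the product of the volumes of the spectral and nuclear unit balls is at most $(2\pi e/d)^d$. As the Gaussian density is at most $(2\pi)^{-d/2}$, we obtain

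$$\mathbb P(\|G\|_*\le2cs^{3/2})\le2(4ecs^2/d)^d\le2(8ec)^d.$$

Take a $(c/4)$-net of the unit sphere of $\Re^m$ with at most $(12/c)^m$ points. If $\|\mathcal B\|\le4s$ and $\|\mathcal B^*y\|_*>2cs^{3/2}$ on the net, then the required bound holds on the whole sphere. The failure probability is thus at most $e^{-2s^2}+2(12/c)^{\theta d}(8ec)^d$. This is below $e^{-s^2}$ if $c$ is small enough. **QED**

We now turn to overlapping submatrices. For $J\subset\{1,\dots,s\}$ and a function $f$ on $\Omega$, let $f_J(\mathcal B)$ be the mean of $f$ when the entries of $B_1,\dots,B_m$ in $J\times J$ are kept and all other entries are resampled from $\gamma$. We write $\mathbb Ef=\int f\,d\gamma$.

**Proposition 2.4** *Fix $\beta,\varepsilon>0$, and let $s\to\infty$ with $m\le d$ and $0\le D\le s^2$. Let $f:\Omega\to(0,1]$ be invariant, and suppose that $\log f$ is $\beta s$-Lipschitz for $\|\cdot\|_\diamond$. Let $\nu$ be an invariant probability measure with $\nu\le e^D\gamma$. Then $\nu(\mathcal G)\to1$, where*

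$$\mathcal G=\left\{\mathcal B\ \middle|\ f_J(\mathcal B)\le e^{D|J|/s+\varepsilon s^2}\,\mathbb Ef\ \text{ for all }J\right\}.$$

**Proof:** The condition is trivial for $J=\emptyset$. For $|J|=j\ge1$, put

$$\ell_J=\log(f_J/\mathbb Ef),\qquad\bar\ell_j(\mathcal B)=\int_{SO(s)}\ell_J(\mathcal B^U)\,dU.$$

The integral depends on $J$ only through $j$. This is because $f$ is invariant, and the signed permutation matrices in $SO(s)$ act transitively on the subsets of size $j$.

We first bound $\bar\ell_j$. Let $J_1,\dots,J_s$ be the cyclic shifts of $\{1,\dots,j\}$. Each matrix position lies in at most $j$ of the sets $J_k\times J_k$, so (c) gives

$$\mathbb E\exp\Big(j^{-1}\sum_k\ell_{J_k}\Big)\le1.$$

Replace $\mathcal B$ by $\mathcal B^U$, integrate over $U$, and apply Jensen's inequality. This yields $\mathbb E\exp(s\bar\ell_j/j)\le1$. By Markov's inequality,

$$\nu\left(\bar\ell_j>Dj/s+j\right)\le e^De^{-D-s}=e^{-s}.\tag{8}$$

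We next compare $\ell_J$ with $\bar\ell_j$. Suppose that $\mathcal B$ and $\mathcal B'$ are given the same resampled entries outside $J\times J$. Their difference becomes $X\mapsto(\mathcal B-\mathcal B')(P_JXP_J)$, where $P_J$ is the coordinate projection. Its $\diamond$-norm is at most $\|\mathcal B-\mathcal B'\|_\diamond$. Hence $\ell_J$ is $\beta s$-Lipschitz for $\|\cdot\|_\diamond$. Also,

$$\|\mathcal B^U-\mathcal B^{U'}\|_\diamond\le2s^{-1/2}\|\mathcal B\|\,\|U-U'\|_F.$$

So if $\|\mathcal B\|\le4s$, then $U\mapsto\ell_J(\mathcal B^U)$ is $8\beta s^{3/2}$-Lipschitz. By (b), it exceeds $\bar\ell_j(\mathcal B)+\varepsilon s^2/2$ with Haar probability at most $2e^{-c_1s^2}$, where $c_1=c_1(\beta,\varepsilon)>0$.

Both $\nu$ and $\bar\ell_j$ are preserved by $SO(s)$, and $\nu(\|\mathcal B\|>4s)\le e^{-s^2}$. Therefore

$$\nu\left(\ell_J>\bar\ell_{|J|}+\varepsilon s^2/2\ \text{ for some }J\ne\emptyset\right)\le e^{-s^2}+2^{s+1}e^{-c_1s^2}.$$

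Combine this with (8) for $j=1,\dots,s$, and note that $j\le\varepsilon s^2/2$ for large $s$. **QED**

Since $\Phi(\theta)/(\theta-\frac12)$ is positive and nondecreasing, $\Phi(\theta)/\sqrt\theta$ is strictly increasing. So $\sigma\Phi(2/\sigma^2)$ decreases strictly from $\tau_c:=\sqrt2\,\kappa$ to $0$ on $[\sqrt2,2]$. For $\tau\in[0,\infty]$, we may thus define $\sigma(\tau)\in[\sqrt2,2]$ as the solution to

$$\sigma\,\Phi(2/\sigma^2)=\min\{\tau,\tau_c\}.\tag{9}$$

**Theorem 2.1** *Let $m\to\infty$, with $\liminf n/\sqrt m>2$, $\bar n=o(\sqrt m/\log m)$ and $(\log n)/\sqrt m\to\tau\in[0,\infty]$. Then $\rho/\sqrt m\to\sigma(\tau)$ in probability.*

**Proof:** *Upper bound.* A feasible matrix supported on $s$ indices shows that $\rho\le s$, whatever the partition. We find one with $s=\lceil\sigma\sqrt m\rceil$, for any fixed $\sigma$ slightly above $\sigma(\tau)$. Note that $m/d\to\theta:=2/\sigma^2$.

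If $\tau=0$, then $\theta<\frac12$. By (d) and (5), the first $s$ indices fail to support a solution with probability

$$\mathbb P(V_{S^s_+}<m)=\mathbb P(V_{S^s_+}>d-m)\to0.$$

Now let $\tau>0$. Since $\tau_c<1$, we may discard indices and assume $\tau\le1$. We have $\frac12<\theta<1$ and $\Phi(\theta)<\tau/\sigma<1$.

Choose $s$ disjoint groups of $q=\lfloor n/s\rfloor$ indices. A *transversal* $T$ takes one index from each group. Restricting the $A_i$ to $T\times T$, in the order of the groups, gives a map $\mathcal A_T\in\Omega$ with law $\gamma$. If $T$ and $T'$ agree exactly in the groups indexed by $J$, then $\mathcal A_T$ and $\mathcal A_{T'}$ share their entries in $J\times J$ and are otherwise independent.

Put $D=s\log q=(\tau/\sigma+o(1))s^2$. By (6), we can fix $\delta$ so that the invariant set

$$E=\{\mathcal B\mid\ker\mathcal B\cap K_\delta\ne\{0\}\}$$

has $\gamma(E)\ge e^{-D}$. Let $H(\mathcal B)$ be the $\diamond$-distance from $\mathcal B$ to $E$. Fix $\beta,\varepsilon>0$, and put $f=e^{-\beta sH}$. Then $\mathbb Ef\ge e^{-D}$, so Proposition 2.4 applies to $\nu=f\gamma/\mathbb Ef$.

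Let $Z=\sum_T(f1_{\mathcal G})(\mathcal A_T)$. For large $s$, we have $\mathbb EZ\ge\frac12q^s\mathbb Ef$. Since $e^{D|J|/s}=q^{|J|}$, we also have

$$\mathbb EZ^2\le q^s\sum_Jq^{s-|J|}\,\mathbb E[f1_{\mathcal G}f_J]\le2^se^{\varepsilon s^2}(q^s\mathbb Ef)^2.$$

By the Paley–Zygmund inequality, $Z\ge\frac14q^s\mathbb Ef$ with probability at least $e^{-2\varepsilon s^2}$. On this event some $T$ has $f(\mathcal A_T)\ge e^{-D}/4$, so that

$$H^*:=\min_TH(\mathcal A_T)\le(D+\log4)/(\beta s).$$

We amplify this small probability by concentration, an idea due to Frieze [10]. The variable $H^*$ is a 1-Lipschitz function of the Gaussian data, so (a) forces

$$\mathbb EH^*\le(D+\log4)/(\beta s)+2\sqrt\varepsilon\,s.$$

As $H^*\ge0$ depends on neither $\beta$ nor $\varepsilon$, it follows that $H^*/s\to0$ in probability.

With high probability, there are therefore $T$ and $X$ with $\delta I\preceq X\preceq I$ and $|\mathcal A_T(X)|=o(s^{3/2})$. Since $q^se^{-s^2}\to0$, we may also assume that every $\mathcal A_T$ satisfies (7). For small $t>0$, we can then solve $\mathcal A_T(\Delta)=tb-\mathcal A_T(X)$ with $\|\Delta\|_2\le\delta$. The matrix $(X+\Delta)/t$, extended by zeros, is feasible.

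*Lower bound.* For $s\le n$, let $\mathcal W$ be the set of $n\times s$ matrices with orthonormal columns, each column being supported in a single block. If $X\succeq0$, its range lies in the direct sum of the ranges of the $X_{kk}$. Hence $\rho\le s$ implies

$$b=\mathcal A(WYW^T)\quad\text{for some }W\in\mathcal W,\ Y\in S^s_+.\tag{10}$$

The right-hand sides in (10) form a semi-algebraic cone of dimension at most $d+s(\bar n-1)$. The law of this cone is invariant under rotations of $\Re^m$. Consequently,

$$\rho>s\ \text{ almost surely, whenever }\ d+s(\bar n-1)<m.\tag{11}$$

This settles the case $\tau\ge\tau_c$.

Let $\tau<\tau_c$. Fix $\sigma\in(\sqrt2,\sigma(\tau))$, and put $s=\lfloor\sigma\sqrt m\rfloor$ and $\theta=2/\sigma^2$. Now $\tau/\sigma<\Phi(\theta)<1$. After a rotation of $\Re^m$, the first $m-1$ equations are homogeneous. Let $\mathcal A'$ be the map they define. For fixed $W\in\mathcal W$, the map $\mathcal A'_W(Y)=\mathcal A'(WYW^T)$ has law $\gamma$, with $m-1$ equations.

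There are at most $n^s$ assignments of columns to blocks. For each of them, choose an $s^{-3}$-net, in the Frobenius norm, within the corresponding part of $\mathcal W$. The nets can be chosen with a total of at most

$$n^s(3s^{7/2})^{s\bar n}=e^{(\tau/\sigma+o(1))s^2}$$

points. With high probability, $\mathcal A'_{W'}$ satisfies (7) for every net point $W'$. By (a), with high probability the restriction of $\mathcal A'$ to every union of at most $s$ blocks has norm at most $s^2$.

Suppose that these events and (10) hold. Rescale $Y$ so that $\mathrm{Tr}(Y)=s$, and let $W'$ be a net point within $s^{-3}$ of $W$ with the same assignment. Since $\mathcal A'_W(Y)=0$ and $\|Y\|_F\le s$, we have $|\mathcal A'_{W'}(Y)|\le2$. By (7), the kernel of $\mathcal A'_{W'}$ contains a matrix $Y+\Delta$ with $\|\Delta\|_2=O(s^{-3/2})$. For large $s$, this is a nonzero element of $K^{1/s}$. By Proposition 2.2(i), the probability that this happens at some net point is at most $e^{(\tau/\sigma-\Phi(\theta)+o(1))s^2}$, which tends to zero. **QED**

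The case $\tau=0$ of the proof shows that one small LSDFP is then enough to solve (1) almost optimally.

**Corollary 2.1** *Assume the hypotheses of Theorem 2.1 with $\log n=o(\sqrt m)$, and fix a sufficiently small $\varepsilon>0$. With high probability, (1) has a feasible point supported on the first $\lceil(2+\varepsilon)\sqrt m\rceil$ indices, and every such point has objective value at most $(1+\varepsilon)\rho$.*

### 2.1 Some Values of $\sigma(\tau)$

For $\frac12\le\theta<1$, differentiation shows that the supremum in (2) is attained where

$$1-\theta=\frac{h(\pi-\psi)\left[\psi(1+2\cos^2\psi)-3\sin\psi\cos\psi\right]}{\pi\sin^3\psi}.$$

This parametrizes the curve (9) by elementary functions. Rounded values are as follows.

| $\psi$ | $\pi/2$ | $\pi/3$ | $\pi/6$ | $0^+$ |
|---|---|---|---|---|
| $\tau$ | 0 | 0.083 | 0.257 | 0.388 |
| $\sigma(\tau)$ | 2 | 1.638 | 1.467 | 1.414 |

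## 3 A Related Problem

For blocks of order one, (1) becomes

$$\begin{array}{ll}\min&\|\mathrm{diag}(X)\|_0\\ \text{subject to}&\mathcal A(X)=b,\quad X\in S^n_+,\end{array}\tag{12}$$

where $\|\cdot\|_0$ counts nonzero entries. Let $\rho_0$ be its optimal value, and let $s_0$ be the least $s$ with $s(s+1)/2\ge m$. By (11), $\rho_0\ge s_0$ almost surely. We now ask when equality holds. Proposition 2.3 can no longer correct an approximate solution, since there may be no spare variables at all.

**Theorem 3.1** *Fix $0<\varepsilon<\frac14$, and let $m\to\infty$.*

*(i) If $n\ge3^{(1/4+\varepsilon)s_0}$, then $\rho_0=s_0$ with high probability.*

*(ii) If $n\le3^{(1/4-\varepsilon)s_0}$, then $\rho_0\ge(1+c_\varepsilon)s_0$ with high probability, for some constant $c_\varepsilon>0$.*

**Proof:** Adding indices cannot increase $\rho_0$. So in (ii) we may take $n=\lfloor3^{(1/4-\varepsilon)s_0}\rfloor$, and then apply Theorem 2.1 with $\tau<\tau_c$.

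For (i), put $s=s_0$. After decreasing $\varepsilon$, we have $n\ge e^{(\kappa+10\varepsilon)s}$. Append independent homogeneous Gaussian equations until there are $d$ equations in all. This only shrinks the feasible set. After a rotation, the first $d-1$ equations are homogeneous, and the last has a positive right-hand side. Let $\mathcal A'$ be the map given by the first $d-1$ equations. Below, $\Omega$ and $\gamma$ refer to $d-1$ equations.

Put $q=\lceil e^{(\kappa+9\varepsilon)s}\rceil$. For large $s$, there are $s^2$ disjoint sets of $sq$ indices, and the data restricted to these sets are independent. It therefore suffices to show that one such set contains $s$ indices supporting a solution, with probability at least $1/(16s)$. Split the set into $s$ groups of size $q$, and define transversals as before.

Let $D=(\kappa+\varepsilon)s^2$. By (6), fix $\delta$ so that $E=\{\mathcal B\mid\ker\mathcal B\cap K_\delta\ne\{0\}\}$ has $\gamma(E)\ge e^{-D}$. Let $H$ be the $\diamond$-distance to $E$, and let $f=e^{-\beta sH}\ge1_E$. We claim that, for a suitable fixed $\beta$ and large $s$,

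$$\mathbb Ef\le e^{-(\kappa-\varepsilon)s^2}\le e^{2\varepsilon s^2}\gamma(E).\tag{13}$$

Choose $\theta\in(\frac12,1)$ with $\Phi(\theta)>\kappa-\varepsilon/2$, take $c$ from Proposition 2.3, and put $\beta=1/(c\delta)$. If $H(\mathcal B)<c\delta s$, there is $X\succeq\delta I$ with $|\mathcal B(X)|<c\delta s^{3/2}$. If, in addition, the first $\lfloor\theta d\rfloor$ equations satisfy (7), then their kernel contains a positive definite matrix. Propositions 2.2(i) and 2.3 now give

$$\mathbb Ef\le e^{-s^2}+\gamma(H<c\delta s)\le2e^{-s^2}+e^{-(\Phi(\theta)+o(1))s^2},$$

which proves (13).

Let $\nu$ be $\gamma$ conditioned on $E$, and let $\mathcal G$ be as in Proposition 2.4. Define

$$\mathcal Y=\{X\in K_\delta\mid\|X\|_F=1,\ (X^2)_{kk}\le5/(4s)\text{ for all }k\}.$$

Under $\nu$, the kernel almost surely contains exactly one $X\in K_\delta$ with $\|X\|_F=1$. Its law is invariant under orthogonal conjugation, and $\|X\|_2^2\le1/(\delta^2s)$. The function $U\mapsto(UX^2U^T)_{kk}$ has mean $1/s$ and is $2/(\delta^2s)$-Lipschitz. So (b) and a union bound over $k$ give $\nu(X\in\mathcal Y)\to1$. Hence, for large $s$, the set

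$$E'=\{\mathcal B\in\mathcal G\mid\ker\mathcal B\cap\mathcal Y\ne\emptyset\}\subset E$$

has $\gamma(E')\ge\gamma(E)/2$.

Let two transversals $T,T'$ agree exactly on $J$, and put $j=|J|$. Let $p_J$ be the probability that $\mathcal A'_T$ and $\mathcal A'_{T'}$ both lie in $E'$. We show that

$$p_J\le s\,\gamma(E)^2e^{(\kappa+7\varepsilon)js}.\tag{14}$$

If $j\ge s/2$, the definition of $\mathcal G$ and (13) give

$$p_J\le\mathbb E[1_{E'}f_J]\le\gamma(E)^2e^{(\kappa+\varepsilon)js+3\varepsilon s^2},$$

and (14) follows.

If $j<s/2$, consider the Gaussian field

$$(X,Y)\mapsto(\mathcal A'_T(X),\mathcal A'_{T'}(Y))\in\Re^{2(d-1)}$$

on the product of two unit spheres of $S^s$. Then $p_J$ is at most its expected number of zeros in $\mathcal Y\times\mathcal Y$. Corresponding coordinates of the two vectors have correlation $r=\mathrm{Tr}(P_JXP_JY)$. For $X\in\mathcal Y$, we have $\|P_JXP_J\|_F^2\le\sum_{k\in J}(X^2)_{kk}\le5j/(4s)$. So $|r|\le5j/(4s)<\frac58$ on $\mathcal Y\times\mathcal Y$, and the field is smooth and nondegenerate near this set.

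The Kac–Rice formula [4, Theorem 6.2 and Proposition 6.5] therefore applies. It expresses the expected number of zeros as the integral over $\mathcal Y\times\mathcal Y$ of two factors. The first is the density of the field at $0$. The second is the expected absolute Jacobian, conditioned on the field vanishing at the point.

The density is $(2\pi)^{-(d-1)}(1-r^2)^{-(d-1)/2}$. By convexity and $\log(64/39)<\frac12$, we have $-\log(1-25x^2/16)\le x$ on $[0,\frac12]$. As $\kappa>\frac14$, for large $s$,

$$(1-r^2)^{-(d-1)/2}\le e^{j(s+1)/4}\le e^{\kappa js}.$$

The Jacobian is the product of the determinants of $\mathcal A'_T$ on $X^\perp$ and of $\mathcal A'_{T'}$ on $Y^\perp$. After conditioning, each of these two matrices has independent centered Gaussian rows with a common covariance $\Sigma\preceq I$. Its expected squared determinant is $(d-1)!\det\Sigma\le(d-1)!$. By the Cauchy–Schwarz inequality, the second factor is at most $(d-1)!$.

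Finally, $\mathcal Y$ has area at most $\gamma(E)\pi^{d/2}/\Gamma(d/2)$, because the kernel is a uniformly random line. The duplication formula for $\Gamma$ gives

$$\frac{p_J}{\gamma(E)^2e^{\kappa js}}\le\frac{(d-1)!\,\pi^d}{(2\pi)^{d-1}\Gamma(d/2)^2}=\sqrt\pi\,\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\le\sqrt{\pi d/2}\le s.$$

This completes the proof of (14).

Let $Z$ count the transversals $T$ with $\mathcal A'_T\in E'$. Then $\mathbb EZ\ge\frac12q^s\gamma(E)$, and by (14),

$$\mathbb EZ^2\le q^s\sum_Jq^{s-|J|}p_J\le s\,(q^s\gamma(E))^2(1+e^{-2\varepsilon s})^s\le2s\,(q^s\gamma(E))^2.$$

Hence $\mathbb P(Z>0)\ge1/(8s)$. On this event, take the first such $T$ and its kernel vector $X\in\mathcal Y$. The last equation is independent of these choices, so its left-hand side at $X$ is positive with probability $\frac12$. A positive multiple of $X$, extended by zeros, is then feasible for (12). This gives the required probability $1/(16s)$. **QED**

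## 4 Conclusion

For Gaussian data and blocks of order $o(\sqrt m/\log m)$, the generalized lowest rank above the feasibility threshold is determined to first order by $m$ and $(\log n)/\sqrt m$, regardless of the partition (Theorem 2.1). For blocks of order one, the semi-definite constraint costs no additional index once $n$ passes the threshold $3^{(1/4+o(1))s_0}$ (Theorem 3.1). Two questions are not answered here. One is the value of (1) for larger blocks, where the choice of directions inside the blocks can matter. The other is whether solutions of nearly optimal value can be found efficiently when $\tau>0$, since our proofs in that range show only that they exist.
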